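# A Short Correctness Proof for the Equality-Set Algorithm in the Method of Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolkowicz's method of reduction rests on an algorithm which, from a feasible point, finds the implicit equality constraints of a convex program and their common directions of constancy. These constraints must be faithfully convex, but need not be differentiable. We prove the algorithm correct, under the original hypotheses, by one induction and one separating hyperplane. We also settle the number of steps. The published bound holds if the multipliers are chosen with maximal support, or if steps that leave the current subspace unchanged are not counted. Without some such qualification, it fails even for linear constraints. The sharp dimension bound for arbitrary multipliers is given.

**Key Words.** Faithfully convex functions, implicit equalities, directions of constancy, Slater's condition, facial reduction.

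## 1. Introduction

Let $f^0,\ldots,f^m:R^n\to R$ be convex, and let (P) be the program

$$\text{(P)}\qquad \text{minimize } f^0(x),\qquad \text{subject to } f^k(x)\le 0,\quad k\in\mathcal P=\{1,\ldots,m\}.$$

A constraint that vanishes on the whole feasible set rules out Slater's condition. Wolkowicz (Ref. 1), modifying a procedure of Abrams and Kerzner (Ref. 2), detects and removes such constraints by restricting (P) to a decreasing sequence of affine sets. The main theorem of Ref. 1, its Theorem 4.1, asserts that this procedure, Algorithm B, is correct when the constraints to be detected are faithfully convex. It also states a bound on the number of steps.

The proof in Ref. 1 uses a five-part lemma and three inductions. It draws on Rockafellar's representation of faithfully convex functions (Ref. 3), Motzkin's theorem, the Dubovitskii–Milyutin theorem, and the polarity between linearizing cones and cones of subgradients. Our proof needs none of these. We stay in $R^n$ throughout and argue with function values, without linearizing. The two reducing cases of the algorithm then merge into one inequality. Moreover, the fact that no feasible point is lost, established in Ref. 1 by a case analysis and an induction of its own, becomes a one-line consequence of our induction hypothesis.

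The general outline is the familiar one: a multiplier justifies a reduction, and the absence of a multiplier yields a strictly feasible point. It is shared by Refs. 1 and 2, by the facial reduction of Borwein and Wolkowicz (Ref. 4), and by the simplified conic treatments of Pataki (Ref. 5) and Waki and Muramatsu (Ref. 6). Recent versions for general convex problems appear in Refs. 7 and 8. The procedures of Refs. 4–8 work with faces of cones or convex sets and differ from Algorithm B. We use neither faces nor conic duality.

One point of the original statement needs care. The dimension bound on the number of steps is not proved in Ref. 1, and it is false if every step is counted and the multipliers are arbitrary. We prove it when the multipliers have maximal support, a choice that the algorithm always permits. We also prove it for all multipliers when only steps that change the subspace are counted, as is done for faces in Ref. 5.

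Sections 2 and 3 prove the two elementary lemmas required. Section 4 contains the algorithm, the theorem, and examples. Section 5 deduces Slater's condition for the reduced program.

## 2. Preliminaries

Let $S$ be the feasible set of (P). For $x\in S$, put

$$\mathcal P(x)=\{k\in\mathcal P: f^k(x)=0\}.$$

The range of a matrix $A$ is written $\mathcal R(A)$. The subdifferential of a convex function $f:R^n\to R$ is

$$\partial f(x)=\{\phi: f(z)\ge f(x)+\phi\cdot(z-x)\text{ for all } z\}.$$

Subgradients are rows, so that $\phi A=0$ means $\phi\perp\mathcal R(A)$.

We quote only three facts. A finite convex function on $R^n$ is continuous (Ref. 9, Corollary 10.1.1). It has a subgradient at every point (Ref. 9, Theorem 23.4). The third fact is the basic separation theorem.

**Theorem 2.1** (Ref. 9, Theorem 11.2). In a finite-dimensional space, let $C$ be a nonempty open convex set disjoint from a subspace $M$. Then, some linear form is zero on $M$ and positive on $C$.

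The next lemma is a subgradient form of the classical alternative of Fan, Glicksberg, and Hoffman (Ref. 10). We prove it by the standard device of separating a product from a diagonal.

**Lemma 2.1.** Let $L\subset R^n$ be a subspace, and let $I\subset\mathcal P$ satisfy $f^k(0)=0$ for $k\in I$. Suppose that no $x\in L$ has $f^k(x)<0$ for all $k\in I$. Then, there are $\lambda_k\ge0$ and $\phi^k\in\partial f^k(0)$ with

$$\sum_{k\in I}\lambda_k=1,\qquad \sum_{k\in I}\lambda_k\phi^k\perp L.$$

**Proof.** The hypothesis forces $I\neq\varnothing$. In $(R^n\times R)^I$, the open convex set

$$C=\{(x_k,r_k)_{k\in I}: r_k>f^k(x_k)\text{ for all }k\}$$

misses the subspace $M=\{(x,0)_{k\in I}:x\in L\}$. Take a form $\sum_k(\lambda_kr_k-\psi^k\cdot x_k)$ that is zero on $M$ and positive on $C$. The first property gives $\sum_k\psi^k\perp L$. The second, at the point whose components all equal $(0,1)$, lets us normalize to $\sum_k\lambda_k=1$.

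The form is nonnegative on the closure of $C$. Setting all components but the $k$th equal to $(0,0)$, we obtain

$$\lambda_kr\ge\psi^k\cdot x,\qquad\text{whenever } r\ge f^k(x).$$

The choice $(x,r)=(0,1)$ gives $\lambda_k\ge0$. If $\lambda_k>0$, then $\phi^k=\psi^k/\lambda_k$ lies in $\partial f^k(0)$. If $\lambda_k=0$, then $\psi^k=0$, and we take any $\phi^k\in\partial f^k(0)$. In both cases, $\psi^k=\lambda_k\phi^k$. $\square$

## 3. Cone of Directions of Constancy

The *cone of directions of constancy* $D_f^=(x)$ consists of those $d$ for which $f$ is constant on some segment $[x,x+\bar\alpha d]$, $\bar\alpha>0$. A convex function is *faithfully convex* (Ref. 3) if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. The following fact is well known; compare Ref. 9, Section 8.

**Lemma 3.1.** If $f:R^n\to R$ is faithfully convex, then, for every $x$, the cone $D_f^=(x)$ equals the subspace

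$$D_f^==\{d: f(z+\alpha d)=f(z)\text{ for all } z\in R^n,\ \alpha\in R\}.$$

**Proof.** Let $d\in D_f^=(x)$. By faithfulness, $f$ is constant on $x+Rd$. Hence, for any $z$ and $\alpha$,

$$2f(z+\alpha d)\le f(2z-x)+f(x+2\alpha d)=f(2z-x)+f(x).$$

A convex function of $\alpha\in R$ that is bounded above is constant, so $d\in D_f^=$. The reverse inclusion is clear. $\square$

For such $f$ and any matrix $P$ with $n$ rows, the definitions now give

$$D^=_{f\circ P}=\{y:Py\in D_f^=\},\qquad \partial f(z)\perp D_f^=\quad\text{for all } z. \tag{1}$$

We write $D_J^==\bigcap_{k\in J}D^=_{f^k}$, with $D^=_\varnothing=R^n$.

**Remark 3.1.** Algorithm B calls a subroutine for these subspaces, and any exact one will do. That of Ref. 1 amounts to the following. Given a subspace $L$ with basis $v_1,\ldots,v_r$, choose a subgradient of $f$ at each of $0,v_1,\ldots,v_r$. If one of them, $\phi$, is not orthogonal to $L$, replace $L$ by $L\cap\phi^\perp$ and repeat. This lowers $\dim L$ and, by (1), preserves $L\cap D_f^=$. Otherwise, all these points minimize $f$ on $L$. Then, $f$ is constant on each $[0,v_j]$, and so $L=L\cap D_f^=$.

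## 4. Calculating the Equality Set

Fix $\bar x\in S$ and an $n\times n_0$ matrix $A_0$. Put

$$F=S\cap(\bar x+\mathcal R(A_0)),\qquad \bar{\mathcal P}^==\{k\in\mathcal P:f^k=0\text{ on }F\}.$$

**Algorithm B** (Ref. 1)

*Initialization.* Set $\mathcal P_0=\mathcal P(\bar x)$, $\mathcal P_0^==\varnothing$, and $P_0=A_0$.

*Step $i$, $i=0,1,\ldots$.* Apply the first case that occurs.

*Case (i).* The set $J_i=\{k\in\mathcal P_i:0\in\partial f^k(\bar x)P_i\}$ is nonempty. Update.

*Case (ii).* The system

$$\sum_{k\in\mathcal P_i}\lambda_k\phi^kP_i=0,\qquad \sum_{k\in\mathcal P_i}\lambda_k=1,\qquad \lambda_k\ge0,\qquad \phi^k\in\partial f^k(\bar x) \tag{2}$$

has a solution. Choose one, let $J_i=\{k:\lambda_k>0\}$ be its *support*, and update.

*Case (iii).* System (2) has no solution. Stop.

*Update.* Choose $A_{i+1}$ with $\mathcal R(A_{i+1})=\bigcap_{k\in J_i}D^=_{f^k\circ P_i}$, and set

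$$P_{i+1}=P_iA_{i+1},\qquad \mathcal P_{i+1}=\mathcal P_i\setminus J_i,\qquad \mathcal P^=_{i+1}=\mathcal P_i^=\cup J_i.$$

Let $N$ be the index of the stopping step, that is, the number of updates. The bound stated in Ref. 1, where steps are indexed by $0\le i\le t$, is

$$N\le t=\min\{\operatorname{card}\mathcal P(\bar x),\ n_0+1-\dim F\}. \tag{3}$$

We set

$$\delta=\operatorname{rank}A_0-\dim F\le n_0-\dim F.$$

**Theorem 4.1.** Let $\bar x\in S$, let $A_0$ be any $n\times n_0$ matrix, and let $f^k$ be faithfully convex for $k\in\bar{\mathcal P}^=$.

(a) Every run of Algorithm B is well defined and stops with $N\le\operatorname{card}\mathcal P(\bar x)$ and

$$\mathcal P_N^==\bar{\mathcal P}^=,\qquad \mathcal R(P_N)=D^=_{\bar{\mathcal P}^=}\cap\mathcal R(A_0).$$

(b) In every run, at most $\delta$ steps change $\mathcal R(P_i)$, and $N\le2\delta+1$.

(c) If each solution chosen in Case (ii) has support maximal under inclusion, then $N\le\delta+1$. In particular, (3) holds.

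**Proof.** Translate so that $\bar x=0$; by Lemma 3.1 and (1), this does not affect the subspaces of constancy. Write $L_i=\mathcal R(P_i)$. Every update comes with $\lambda_k>0$ and $\phi^k\in\partial f^k(0)$, $k\in J_i$, such that

$$\sum_{k\in J_i}\lambda_k\phi^k\perp L_i. \tag{4}$$

In Case (i), simply take $\phi^k\perp L_i$ and $\lambda_k=1$.

(a) We show by induction that

$$\mathcal P_i^=\subset\bar{\mathcal P}^=,\qquad L_i=L_0\cap D^=_{\mathcal P_i^=}. \tag{5}$$

This is trivial for $i=0$; assume it for $i$. If $x\in F$, then each $f^k$, $k\in\mathcal P_i^=$, vanishes on the segment $[0,x]\subset F$. Thus,

$$F\subset L_i. \tag{6}$$

If step $i$ makes an update, then (4) and (6) give

$$0\ge\sum_{k\in J_i}\lambda_kf^k(x)\ge\sum_{k\in J_i}\lambda_k\phi^k\cdot x=0,\qquad\text{for all }x\in F.$$

Each term of the first sum is nonpositive, hence zero. So, $J_i\subset\bar{\mathcal P}^=$. In particular, the functions indexed by $J_i$ are faithfully convex, the update is defined, and (1) yields

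$$L_{i+1}=\{P_iy:P_iy\in D^=_{J_i}\}=L_i\cap D^=_{J_i}.$$

This proves (5) for $i+1$.

Each update removes an index from $\mathcal P_i$, so the algorithm stops with $N\le\operatorname{card}\mathcal P(0)$. Lemma 2.1 then provides $x\in L_N$ with $f^k(x)<0$ for all $k\in\mathcal P_N$. For small $\alpha>0$, the point $\hat x=\alpha x$ satisfies

$$f^k(\hat x)=0\quad\text{for }k\in\mathcal P_N^=,\qquad f^k(\hat x)<0\quad\text{for }k\in\mathcal P\setminus\mathcal P_N^=. \tag{7}$$

Here, we use (5) for $k\in\mathcal P_N^=$, convexity for $k\in\mathcal P_N$, and continuity for $k\notin\mathcal P(0)$. Hence, $\hat x\in F$ and $\bar{\mathcal P}^=\subset\mathcal P_N^=$. Together with (5), this proves (a).

(b) Let $d_i=\dim L_i$. By (6), $d_0-d_N\le\delta$, which is the first claim. Let $e_i=1$ if step $i$ falls under Case (i), and $e_i=0$ otherwise. By (1), the subgradients in (4) satisfy

$$\phi^k\perp L_{i+1},\qquad k\in J_i. \tag{8}$$

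If $L_{i+1}=L_i$, then (8) shows that $e_i=1$. Step $i$ thus removes every index having a subgradient orthogonal to $L_i$, and so $e_{i+1}=0$. Therefore, every update decreases the integer $2d_i+e_i$, and $N\le2\delta+1$.

(c) It suffices to show that every update now decreases $d_i+e_i$. By the preceding paragraph, this can fail only if

$$d_{i+1}=d_i-1,\qquad e_i=0,\qquad e_{i+1}=1.$$

In that event, write $L_i=L_{i+1}+Rv$, and take $l\in J_{i+1}$ and $\phi\in\partial f^l(0)$ with $\phi\perp L_{i+1}$. Since $e_i=0$, neither $\phi$ nor any $\phi^k$, $k\in J_i$, is orthogonal to $L_i$. In view of (8), the numbers $\phi\cdot v$ and $\phi^k\cdot v$ are all nonzero. By (4), both signs occur among the $\phi^k\cdot v$. Hence, there are $j\in J_i$ and $\mu>0$ with $(\phi+\mu\phi^j)\cdot v=0$, so that

$$\phi+\mu\phi^j\perp L_i.$$

Adding this to (4) and normalizing gives a solution of (2) with support $J_i\cup\{l\}$, contrary to maximality. $\square$

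**Remark 4.1.** The choice in (c) is always possible, since there are finitely many supports. For differentiable constraints, it takes one linear program, by the device of Freund, Roundy, and Todd (Ref. 11): maximize $\sum_{k\in\mathcal P_i}s_k$, subject to

$$\sum_{k\in\mathcal P_i}\lambda_k\nabla f^k(\bar x)P_i=0,\qquad 0\le s_k\le1,\qquad s_k\le\lambda_k.$$

Feasible vectors $\lambda$ can be added and scaled, so an optimal one has the largest support. If it is nonzero, normalize it.

**Example 4.1.** The bound (3) fails for arbitrary multipliers. Take $n\ge2$, $\bar x=0$, $A_0=I$, and the $3n$ constraints

$$x_j\le0,\qquad -x_j\le0,\qquad 2x_j\le0,\qquad j=1,\ldots,n.$$

Then, $F=\{0\}$ and $t=n+1$. For $j=1,\ldots,n$ in turn, Case (ii) may put weight $1/2$ on each of $x_j$ and $-x_j$. This imposes $x_j=0$, and the next step, in Case (i), removes only $2x_j\le0$. Thus, $N=2n>t$.

Now, add a variable $x_0$ and the constraint $x_0\le0$, and let $\mathcal R(A_0)=\{x:x_0=0\}$. One extra step occurs at the start, and $N=2n+1=2\delta+1$. So, the bound on $N$ in (b) is sharp.

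**Example 4.2.** Take $\bar x=0$, $A_0=I$, and the convex quadratic constraints

$$x_1^2\le0,\qquad x_{j-1}+x_j^2\le0\quad(2\le j\le n),\qquad x_n\le0.$$

For $0\le i\le n$, we have $L_i=\{x:x_1=\cdots=x_i=0\}$, and Case (i) removes constraint $i+1$ alone. Hence, $N=n+1=\delta+1$, and (c) is sharp.

## 5. Reduced Program

The same proof yields the regularization on which the method of reduction is based. The case $A_0=I$ below is Theorem 2.3 of Ref. 1, quoted there from earlier work.

**Corollary 5.1.** Under the hypotheses of Theorem 4.1, let $\mathcal R(A)=D^=_{\bar{\mathcal P}^=}\cap\mathcal R(A_0)$. Then, the program

$$\text{minimize } f^0(\bar x+Ay),\qquad\text{subject to } f^k(\bar x+Ay)\le0,\quad k\in\mathcal P\setminus\bar{\mathcal P}^=,$$

satisfies Slater's condition and has $y=0$ as a feasible point. The map $y\mapsto\bar x+Ay$ takes its feasible set onto $F$, and hence its solutions onto the minimizers of $f^0$ on $F$.

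**Proof.** Again take $\bar x=0$. We have $\mathcal R(A)=L_N\subset L_0$. This subspace contains $F$ by (6), and the omitted constraints vanish on it by (5). By (7), any $y$ with $Ay=\hat x$ is strictly feasible. $\square$

## 6. Conclusions

The correctness of Algorithm B comes down to the invariant (5) and one separation at the last step. Faithful convexity enters only through Lemma 3.1, and only for constraints already shown to vanish on $F$. The step counts follow from two decreasing integers: $2d_i+e_i$ for arbitrary multipliers, and $d_i+e_i$ for multipliers of maximal support.

Like the original theorem, these results concern exact arithmetic and a given feasible point. We have not treated the search for such a point, or the questions of numerical stability discussed in Ref. 1.

## References

1. WOLKOWICZ, H., *Method of Reduction in Convex Programming*, Journal of Optimization Theory and Applications, Vol. 40, pp. 349–378, 1983.
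2. ABRAMS, R. A., and KERZNER, L., *A Simplified Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 25, pp. 161–170, 1978.
3. ROCKAFELLAR, R. T., *Some Convex Programs Whose Duals Are Linearly Constrained*, Nonlinear Programming, Edited by J. B. Rosen, O. L. Mangasarian, and K. Ritter, Academic Press, New York, pp. 293–322, 1970.
4. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
5. PATAKI, G., *Strong Duality in Conic Linear Programming: Facial Reduction and Extended Duals*, arXiv:1301.7717, 2013.
6. WAKI, H., and MURAMATSU, M., *Facial Reduction Algorithms for Conic Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 158, pp. 188–215, 2013.
7. SCOTT, M. S., *Bilateral Facial Reduction: Qualification-Free Subdifferential Calculus and Exact Duality*, arXiv:2510.12244, 2025.
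8. LIN, Y., LIU, T., and LOURENÇO, B. F., *Facial Reduction for Nice (and Non-Nice) Convex Programs*, Preprint, Optimization Online, December 2025.
9. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
10. FAN, K., GLICKSBERG, I., and HOFFMAN, A. J., *Systems of Inequalities Involving Convex Functions*, Proceedings of the American Mathematical Society, Vol. 8, pp. 617–622, 1957.
11. FREUND, R. M., ROUNDY, R., and TODD, M. J., *Identifying the Set of Always-Active Constraints in a System of Linear Inequalities by a Single Linear Program*, Working Paper, Sloan School of Management, Massachusetts Institute of Technology, 1985.
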